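# A MAXIMUM PRINCIPLE PROOF OF THE NONAUTONOMOUS KOBAYASHI ESTIMATE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the estimate of Alvarez and Peypouquet for the distance between two inexact proximal sequences. The hypotheses are theirs: the operators are $m$-accretive, have a common domain and satisfy a one-sided compatibility condition. The estimate is equivalent to a family of linear inequalities, each of which follows by walking down one lattice path. The same principle bounds the distance from a proximal sequence or a flow to a second flow, provided the flows exist as limits of uniform schemes and the data satisfy boundedness and integrability conditions. For two flows we also assume that the compatibility function is upper semicontinuous.

*Mathematics Subject Classification.* Primary 47H06; Secondary 47H05, 34A60.

*Key words and phrases.* Accretive operators, proximal iterations, Kobayashi's inequality, discrete maximum principle.

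## 1. Introduction

Solutions of the differential inclusion

$$\dot x+A(t)x\ni0,\tag{1.1}$$

with $A(t)$ an $m$-accretive operator in a Banach space, are usually constructed and studied by comparing implicit discretizations.

For $A(t)\equiv A$, this method goes back to Crandall and Liggett [4]. Kobayashi [6] treated variable stepsizes. For two exact proximal sequences with stepsizes $\{\lambda_k\}$ and $\{\widehat\lambda_l\}$, and any $u\in D(A)$, his inequality can be written as

$$\|x_k-\widehat x_l\|\le\|x_0-u\|+\|\widehat x_0-u\|+|\!|\!|Au|\!|\!|\sqrt{\Big(\sum_{i\le k}\lambda_i-\sum_{j\le l}\widehat\lambda_j\Big)^2+\sum_{i\le k}\lambda_i^2+\sum_{j\le l}\widehat\lambda_j^2},\tag{1.2}$$

where $|\!|\!|Au|\!|\!|=\inf\{\|v\|:v\in Au\}$.

Time-dependent versions were obtained by Pavel [9] and by Kobayasi, Kobayashi and Oharu [7]. Alvarez and Peypouquet [1, Theorem 4.1] then proved an estimate for two different sequences of operators, which retains the contribution of every operator and every error term. This result, stated below as Theorem 3.1, is our subject. References to [1] follow the numbering of its manuscript version.

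The only proof of it that we know is the one in [1, Section 5.1]. After two auxiliary lemmas, the whole estimate is carried through an induction on $(k,l)$. Each step averages two earlier instances with weights depending on the stepsizes, applies the concavity of the square root, and checks that the new radicand is nonnegative. Peypouquet and Sorin [10, Proposition 14] use this pattern for (1.2) in Hilbert space. Related inductions serve for explicit schemes in Vigeral [11] and for equations with a forcing term in Beurich [2].

Our proof is linear. Write the estimate as $r\le\sqrt\omega$. This inequality, together with $\omega\ge0$, is equivalent to

$$2cr-\omega\le c^2\qquad\text{for every }c\ge0.\tag{1.3}$$

For fixed $c$, the left-hand side is a subsolution of a first-order difference equation. Hence one can walk from any lattice point to an axis without decreasing it, and on the axes (1.3) comes from completing a square. The weighted averaging, the concavity argument and the separate check on the radicand all disappear. The complete proof is Section 4.1, and it uses only the definitions.

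Several ingredients are not new. Crandall and Evans [3] related the distances $\|x_k-\widehat x_l\|$ to a difference scheme for $\partial/\partial s+\partial/\partial\tau$, and Nochetto and Savaré [8] based their error analysis on a comparison principle. Our inequalities (4.2) and (4.3) correspond to Lemmas 5.2 and 5.1 of [1], and the identity (4.4) is implicit there; we derive each in a few lines. The contribution here is to apply the maximum principle to (1.3) in place of the nonlinear induction.

The principle also replaces the path counting, Stirling's formula and the Central Limit Theorem used in [1] to pass to continuous time. We recover the discrete-continuous estimate of [1] in full. The continuous-continuous formula there needs a correction (Remark 3.6), and we prove a substitute when the compatibility function is upper semicontinuous.

Section 2 fixes the notation and hypotheses. The estimates are stated in Section 3 and proved in Section 4.

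## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. We identify an operator $A:X\rightrightarrows X$ with its graph. It is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(v-w)\|\qquad\text{for all }[x,v],[y,w]\in A\text{ and }\lambda>0,\tag{2.1}$$

and *$m$-accretive* if moreover $I+\lambda A$ is onto for every $\lambda>0$. Fix a nonempty set $D\subset X$, and let $\mathcal M(D)$ be the class of $m$-accretive operators with domain $D$.

A *discrete proximal scheme* consists of points $x_k$ ($k\ge0$), stepsizes $\lambda_k>0$, operators $A_k\in\mathcal M(D)$ and errors $\varepsilon_k\in X$ such that

$$x_{k-1}=x_k+\lambda_k(v_k-\varepsilon_k)\quad\text{for some }v_k\in A_kx_k,\qquad k\ge1.\tag{2.2}$$

It is *exact* if $\varepsilon_k\equiv0$. The data of a second scheme carry hats.

A functional $f\in X^*$ *norms* $z\ne0$ if $\|f\|_*=1$ and $\langle z,f\rangle=\|z\|$. Put

$$\Delta([x,v],[\widehat x,\widehat v])=\inf\{\langle\widehat v-v,f\rangle: f\text{ norms }x-\widehat x\}$$

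if $x\neq\widehat x$, and $\Delta=0$ otherwise. As in [1, 7], the two schemes are linked by numbers $\Theta_{k,l}\ge0$ such that

$$\Delta([x,v],[\widehat x,\widehat v])\le\Theta_{k,l}\qquad\text{for all }[x,v]\in A_k,\ [\widehat x,\widehat v]\in\widehat A_l,\ k,l\ge1.\tag{2.3}$$

The remaining definitions are needed only in continuous time. Let $A,\widehat A:[0,\infty)\to\mathcal M(D)$, $u\in D$ and $t>t_0\ge0$. The *$m$-step scheme* for $A$ on $[t_0,t]$ is the exact scheme with

$$x_0=u,\qquad\lambda_k=\frac{t-t_0}m,\qquad A_k=A\Big(t_0+\frac{k(t-t_0)}m\Big).$$

We write $U(t,t_0)u$ for the limit of its point $x_m$ as $m\to\infty$, and define $\widehat U$ from $\widehat A$ in the same way. We assume the following.

- **(H1)** These limits exist, at least weakly.
- **(H2)** The functions $\xi\mapsto|\!|\!|A(\xi)u|\!|\!|$ and $\xi\mapsto|\!|\!|\widehat A(\xi)u|\!|\!|$ are Riemann-integrable on compact intervals. Their integrals over $[t_0,t]$ are denoted by $\mathcal A_u(t,t_0)$ and $\widehat{\mathcal A}_u(t,t_0)$.
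- **(H3)** There is a bounded function $\Theta:[0,\infty)^2\to[0,\infty)$ such that $\Delta([x,v],[\widehat x,\widehat v])\le\Theta(s,t)$ whenever $[x,v]\in A(s)$ and $[\widehat x,\widehat v]\in\widehat A(t)$.

## 3. Kobayashi-type estimates

### 3.1. Discrete-discrete estimate

Given two schemes and $u\in D$, set

$$a_k=|\!|\!|A_ku|\!|\!|,\qquad\gamma_k=\sum_{i=1}^k\lambda_ia_i,\qquad\delta_k=\sum_{i=1}^k\lambda_i^2a_i^2,\qquad e_k=\sum_{i=1}^k\lambda_i\|\varepsilon_i\|,$$

and likewise with hats. The arrays $\alpha$, $\beta$ and $\eta$ are the solutions of

$$z_{k,l}=\frac{\widehat\lambda_l\,z_{k-1,l}+\lambda_k\,z_{k,l-1}+\lambda_k\widehat\lambda_l\,h_{k,l}}{\lambda_k+\widehat\lambda_l},\qquad k,l\ge1,\tag{3.1}$$

with the following data:

| $z$ | $h_{k,l}$ | $z_{k,0}$ | $z_{0,l}$ |
|---|---|---|---|
| $\alpha$ | $\Vert\varepsilon_k-\widehat\varepsilon_l\Vert$ | $e_k$ | $\widehat e_l$ |
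| $\beta$ | $\Theta_{k,l}$ | $0$ | $0$ |
| $\eta$ | $2(\gamma_k-\widehat\gamma_l)(\widehat a_l-a_k)$ | $0$ | $0$ |

**Theorem 3.1** (Alvarez and Peypouquet [1, Theorem 4.1]). *Consider two discrete proximal schemes satisfying (2.3), and let $u\in D$. For all $k,l\ge0$, the number*

$$\omega_{k,l}=(\gamma_k-\widehat\gamma_l)^2+\delta_k+\widehat\delta_l+\eta_{k,l}$$

*is nonnegative, and*

$$\|x_k-\widehat x_l\|\le\|x_0-u\|+\|\widehat x_0-u\|+\alpha_{k,l}+\beta_{k,l}+\sqrt{\omega_{k,l}}.\tag{3.2}$$

**Remark 3.2.** If $A_k\equiv\widehat A_l\equiv A$, Kato's characterization of accretivity [5] says that (2.3) holds with $\Theta_{k,l}\equiv0$. Then $\beta=\eta=0$, and for exact schemes (3.2) becomes (1.2). □

**Remark 3.3.** The proof gives slightly more. Let $\rho$ solve (3.1) with $h=0$, $\rho_{k,0}=\gamma_k$ and $\rho_{0,l}=\widehat\gamma_l$. Then $\rho\le\sqrt\omega$, and (3.2) holds with $\rho_{k,l}$ in place of $\sqrt{\omega_{k,l}}$. The gain can be strict: if $\lambda_1=\widehat\lambda_1=a_1=\widehat a_1=1$, then $\rho_{1,1}=1$ and $\omega_{1,1}=2$. □

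### 3.2. Discrete-continuous estimate

**Theorem 3.4** ([1, Theorem 4.5]). *Assume (H1)–(H3). Take a discrete proximal scheme with $A_k=A(s_0+\sigma_k)$, where $s_0\ge0$ and $\sigma_k=\sum_{i\le k}\lambda_i$. Let $t>t_0\ge0$. Compare this scheme with the $m$-step scheme for $\widehat A$ on $[t_0,t]$, using $\Theta_{k,l}=\Theta(s_0+\sigma_k,\,t_0+l(t-t_0)/m)$, and put*

$$\beta_k=\limsup_{m\to\infty}\beta_{k,m},\qquad\eta_k=\limsup_{m\to\infty}\eta_{k,m}.$$

*These numbers are finite, and*

$$\|x_k-\widehat U(t,t_0)u\|\le\|x_0-u\|+e_k+\beta_k+\sqrt{[\gamma_k-\widehat{\mathcal A}_u(t,t_0)]^2+\delta_k+\eta_k}.$$

### 3.3. Continuous-continuous estimate

**Theorem 3.5.** *Assume (H1)–(H3) with $\Theta$ upper semicontinuous. If $s_0,t_0\ge0$ and $0<\tau=t-t_0\le s-s_0$, then*

$$\|U(s,s_0)u-\widehat U(t,t_0)u\|\le\mathcal A_u(s-\tau,s_0)+\int_0^\tau\Theta(s-\xi,t-\xi)\,d\xi.\tag{3.3}$$

Bounds of this form are classical; compare [3, 7]. Upper semicontinuity is not assumed in [1]. For a general bounded $\Theta$, (3.3) holds with its upper semicontinuous envelope, which also satisfies (H3).

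**Remark 3.6.** Theorem 3.5 is not the statement of [1, Theorem 4.7]. That statement has

$$2[\mathcal A_u(s,s_0)-\widehat{\mathcal A}_u(t,t_0)]^2-\mathcal A_u(s-\tau,s_0)^2$$

under a square root. Take $X=\mathbb R$, $A(\xi)x\equiv2$, $\widehat A(\xi)x\equiv4$, $\Theta\equiv2$, $s_0=t_0=0$, $s=2$ and $t=1$. This expression equals $-4$, and it stays negative if the integral of $\Theta$ is added. The formula therefore cannot hold as written. □

**Remark 3.7.** The asymptotic equivalence results of [1, Section 3.2] use that formula only on equal intervals, where it is valid. Indeed, suppose (H1) and (H3) hold and $\xi\mapsto\Theta(\xi,\xi)$ is Riemann-integrable on $[t_0,t]$. Test the two $m$-step schemes, with common stepsize $\lambda$, against functionals norming $x_k-\widehat x_k$. This gives $\|x_k-\widehat x_k\|\le\|x_{k-1}-\widehat x_{k-1}\|+\lambda\Theta_{k,k}$. Summing and letting $m\to\infty$,

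$$\|U(t,t_0)u-\widehat U(t,t_0)u\|\le\int_{t_0}^t\Theta(\xi,\xi)\,d\xi,$$

which implies [1, (3.2)]. □

## 4. Proofs of the estimates

### 4.1. Discrete-discrete

For a real array $w$ and $k,l\ge1$, define

$$(Lw)_{k,l}=\frac{w_{k,l}-w_{k-1,l}}{\lambda_k}+\frac{w_{k,l}-w_{k,l-1}}{\widehat\lambda_l}.$$

The recursion (3.1) says exactly that $Lz=h$.

If $(Lw)_{k,l}\le0$, one of the two differences is nonpositive, so we can lower one index without decreasing $w$. Repeating until an index vanishes gives the *maximum principle*: if $(Lw)_{i,j}\le0$ for $1\le i\le k$ and $1\le j\le l$, then

$$w_{k,l}\le\max\{w_{i,0},\,w_{0,j}:\ 0\le i\le k,\ 0\le j\le l\}.\tag{4.1}$$

*Proof of Theorem 3.1.* Put $d_{k,l}=\|x_k-\widehat x_l\|$ and $r=d-\|x_0-u\|-\|\widehat x_0-u\|-\alpha-\beta$.

*The array $r$.* Let $k,l\ge1$. If $d_{k,l}>0$ and $f$ norms $x_k-\widehat x_l$, then (2.2) gives

$$d_{k-1,l}\ge d_{k,l}+\lambda_k\langle v_k-\varepsilon_k,f\rangle,\qquad d_{k,l-1}\ge d_{k,l}-\widehat\lambda_l\langle\widehat v_l-\widehat\varepsilon_l,f\rangle.$$

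Thus $(Ld)_{k,l}\le\langle\widehat v_l-v_k,f\rangle+\|\varepsilon_k-\widehat\varepsilon_l\|$. Taking the infimum over $f$ and using (2.3),

$$(Ld)_{k,l}\le\Theta_{k,l}+\|\varepsilon_k-\widehat\varepsilon_l\|.\tag{4.2}$$

This also holds if $d_{k,l}=0$, since then $(Ld)_{k,l}\le0$. Hence $Lr\le0$.

For $y\in A_ku$, (2.1) and (2.2) give $\|x_k-u\|\le\|x_{k-1}-u+\lambda_k(\varepsilon_k-y)\|$. Use the triangle inequality, take the infimum over $y$ and sum to get

$$\|x_k-u\|\le\|x_0-u\|+e_k+\gamma_k.\tag{4.3}$$

Hence $r_{k,0}\le\gamma_k$ and, symmetrically, $r_{0,l}\le\widehat\gamma_l$.

*The array $\omega$.* Write $g=\gamma_k-\widehat\gamma_l$. The backward differences of $\omega-\eta$ in $k$ and in $l$ are

$$g^2-(g-\lambda_ka_k)^2+\lambda_k^2a_k^2=2g\lambda_ka_k,\qquad g^2-(g+\widehat\lambda_l\widehat a_l)^2+\widehat\lambda_l^2\widehat a_l^2=-2g\widehat\lambda_l\widehat a_l.$$

Since $(L\eta)_{k,l}=2g(\widehat a_l-a_k)$, we obtain

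$$L\omega=0,\qquad\omega_{k,0}=\gamma_k^2+\delta_k,\qquad\omega_{0,l}=\widehat\gamma_l^2+\widehat\delta_l.\tag{4.4}$$

*Conclusion.* For a constant $c\ge0$, the array $w=2cr-\omega$ satisfies $Lw\le0$. Moreover $w_{k,0}\le2c\gamma_k-\gamma_k^2\le c^2$, and likewise $w_{0,l}\le c^2$. By (4.1),

$$2c\,r_{k,l}-\omega_{k,l}\le c^2\qquad\text{for all }k,l\ge0\text{ and }c\ge0.$$

Choosing $c=\max\{r_{k,l},0\}$ gives $\omega_{k,l}\ge\max\{r_{k,l},0\}^2$, which is both assertions. ∎

For Remark 3.3, apply (4.1) to $r-\rho$ to get $r\le\rho$. Then repeat the conclusion above with $\rho$ in place of $r$.

### 4.2. Discrete-continuous

*Proof of Theorem 3.4.* The second scheme is exact and starts at $u$. The array $(k,l)\mapsto e_k$ therefore has the same recursion and boundary values as $\alpha$, so $\alpha_{k,m}=e_k$.

Let $M=\sup\Theta$. Applying (4.1) to the array $\beta_{k,l}-M\sigma_k$ and to $\omega$ gives

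$$0\le\beta_{k,m}\le M\sigma_k,\qquad0\le\omega_{k,m}\le\max\{\gamma_k^2+\delta_k,\ \widehat\gamma_m^2+\widehat\delta_m\},$$

where the lower bounds come from (3.1) and Theorem 3.1. By (H2), $\widehat\gamma_m\to\widehat{\mathcal A}_u(t,t_0)$ and $\widehat\delta_m\to0$. Thus $\beta_{k,m}$ and $\eta_{k,m}$ are bounded in $m$. Take the upper limit in (3.2) with $l=m$, using the weak lower semicontinuity of the norm. ∎

### 4.3. Continuous-continuous

In the spirit of [3], we compare $d$ with a smooth supersolution.

*Proof of Theorem 3.5.* Put $\sigma=s-s_0$ and $R=[0,\sigma]\times[0,\tau]$. Define a continuous function $F$ on $[-\tau,\sigma]$ by

$$F(p)=\mathcal A_u(s_0+p,s_0),\qquad F(-q)=\widehat{\mathcal A}_u(t_0+q,t_0),\qquad(p,q)\in R.$$

Fix $\epsilon>0$ and a polynomial $\phi$ with $F+\epsilon\le\phi\le F+2\epsilon$ on $[-\tau,\sigma]$. Let $\theta\in C^1(\mathbb R^2)$ be nonnegative, with $\theta(p,q)\ge\Theta(s_0+p,t_0+q)$ on $R$. The $C^1$ function

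$$\psi(p,q)=\phi(p-q)+\epsilon q+\int_0^q\theta(p-\xi,q-\xi)\,d\xi$$

satisfies $\partial_p\psi+\partial_q\psi=\theta+\epsilon$.

Consider the $m$-step schemes for $A$ on $[s_0,s]$ and for $\widehat A$ on $[t_0,t]$, and set $\psi_{k,l}=\psi(k\sigma/m,l\tau/m)$. For large $m$, the uniform continuity of $\nabla\psi$ on $R$ and (4.2) give

$$(L\psi)_{k,l}\ge\Theta(s_0+k\sigma/m,\,t_0+l\tau/m)\ge(Ld)_{k,l},\qquad1\le k,l\le m.$$

By (H2), the Riemann sums $\gamma_k$ and $\widehat\gamma_l$ approximate $F(k\sigma/m)$ and $F(-l\tau/m)$ uniformly in $k,l\le m$. For large $m$, (4.3) therefore gives $d_{k,0}\le\gamma_k\le\psi_{k,0}$ and $d_{0,l}\le\widehat\gamma_l\le\psi_{0,l}$.

By (4.1) applied to $d-\psi$, we have $d_{m,m}\le\psi(\sigma,\tau)$. Letting $m\to\infty$ and then $\epsilon\to0$,

$$\|U(s,s_0)u-\widehat U(t,t_0)u\|\le F(\sigma-\tau)+\int_0^\tau\theta(\sigma-\xi,\tau-\xi)\,d\xi.$$

Finally, the upper semicontinuous function $\Theta(s_0+\cdot,t_0+\cdot)$ is a decreasing limit of continuous functions on $R$. Each of these can be approximated uniformly from above by admissible functions $\theta$. Monotone convergence gives (3.3). ∎
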